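\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\Mirr}{Mirr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bx}{\mathbf{x}}\newcommand{\by}{\mathbf{y}}
\newcommand{\bp}{\mathbf{p}}\newcommand{\bq}{\mathbf{q}}
\newcommand{\bs}{\mathbf{s}}\newcommand{\bz}{\mathbf{z}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\Wx}{\mathbf{W}_{\bx}}\newcommand{\Wy}{\mathbf{W}_{\by}}
\newcommand{\sX}{\mathcal{X}}\newcommand{\sY}{\mathcal{Y}}
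\newcommand{\sP}{\mathcal{P}}\newcommand{\sQ}{\mathcal{Q}}
\newcommand{\sS}{\mathcal{S}}\newcommand{\sZ}{\mathcal{Z}}
\newcommand{\sT}{\mathcal{T}}\newcommand{\sA}{\mathcal{A}}
\newcommand{\sC}{\mathcal{C}}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{Decentralized Non-Euclidean Mirror Prox:\\ A Short Proof without Duality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Rogozin, Beznosikov, Dvinskikh, Kovalev, Dvurechensky and
Gasnikov that decentralized Mirror-Prox, in an arbitrary proximal setup, reduces both the
duality gap and the disagreement between nodes at the rate $O(1/N)$. We give a short
self-contained proof under the same assumptions, with the same stepsize and with smaller
constants. It uses neither a minimax theorem nor an optimal Lagrange multiplier. The last
multiplier iterate is exactly the rescaled consensus residual of the output, so the
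Mirror-Prox estimate becomes one scalar quadratic inequality, from which both rates are
read off. A short proof of the matching Euclidean lower bound is also included.
\end{abstract}

\section{Introduction}

Convex-concave saddle point problems (SPP) describe zero-sum games, robust learning
models and reformulations of optimal transport. When the objective is a sum whose terms
are stored at different nodes of a network, a method has two tasks: to make the duality gap
small and to make the nodes agree.

Rogozin et al.\ \cite{rogozin} accomplish both by attaching Lagrange multipliers to the
consensus constraints and running Nemirovski's Mirror-Prox \cite{nemirovski}. Their main
result \cite[Theorem 3.5]{rogozin} is an $O(1/N)$ bound on the gap and on the consensus
residuals in a general proximal setup. The obstacle is that the multipliers range over an
unbounded set, and they deal with it through duality. A bound on dual solutions of
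minimization problems, taken from \cite{lan}, is transferred to SPPs by repeated use of the
minimax theorem. This localizes a saddle point of the Lagrangian
\cite[Lemma 2.5, Theorem 2.4, Lemma 3.1]{rogozin}. The saddle point is used to bound the
averaged multipliers, these bound the residuals, and the residuals enter a separate
estimate of the gap.

We know of no other proof of that theorem, and the closest analyses of related methods also
pass through dual objects. For Euclidean SPPs with affine constraints, Zhang et al.\
\cite[Lemmas 2.3 and 2.4]{zhang} separate a penalized gap into optimality and feasibility
by means of Slater's condition and a uniform bound on subgradients of perturbation
functions. Kuruzov et al.\ \cite[Lemma 3.2]{kuruzov} calibrate a quadratic penalty by the
norm of a dual solution. Atenas et al.\ \cite{atenas} bound a consensus-penalized gap whose
nonnegativity comes from a primal-dual solution.

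Here we remove the dual part of the argument altogether. We compare the iterates only with
consensus points whose multipliers are \emph{zero}, and we keep the last Bregman term of the
telescoping sum, which is discarded in \cite{rogozin}. If $r$ is the weighted norm of the
last multiplier iterate, that term contributes $-r^2/2$, while averaging the output over the
nodes costs at most $r$. With stepsize $\alpha$, the result is
\[
0\le \alpha N\cdot\Gap\le 4+r-\tfrac12r^2 .
\]
The right-hand side never exceeds $9/2$ and is negative for $r>4$. As $r/(\alpha N)$ is
exactly the weighted consensus residual, both rates follow.

The individual tools are known. The one-step inequality is due to Nemirovski
\cite{nemirovski}. Reading the constraint violation of an averaged iterate from the last
multiplier is familiar in minimization, see \cite{yu} and \cite[Section 3.2]{lan}, where
that multiplier is then bounded through an optimal one. A quadratic inequality for the
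residual appears in the penalty analysis of \cite{kuruzov}, and the cost of averaging is
estimated at the end of the proof in \cite{rogozin}. What we add is that this last estimate
is absorbed by the retained Bregman term, so that nothing has to be localized in advance.

\medskip\noindent\textbf{Contribution.}
\begin{itemize}
\item We prove \cite[Theorem 3.5]{rogozin} from convexity and the optimality conditions of
the Mirror steps. The constant in the gap bound drops from $4+17\sqrt2$ to $9/2$, and the
constant in the consensus bounds drops from $17$ to $4$.
\item As an independent complement, we assemble from known constructions a short proof of
the lower bound \cite[Theorem 4.2]{rogozin}.
\end{itemize}

\noindent\textbf{Paper organization.} Section \ref{sec:problem} sets up the problem.
Section \ref{sec:alg} recalls the method and proves the main theorem.
Section \ref{sec:lower} concerns the lower bound. The main proof does not depend on the
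appendices.

\medskip\noindent\textbf{Notation.} Bold letters stack the vectors of the $m$ nodes:
$\bx=(x_1,\dots,x_m)$. The vector $\overline{\bx}$ consists of $m$ copies of
$\frac1m\sum_ix_i$. We write $[x]_j$ for a coordinate of $x$, $\one$ for the all-ones vector
and $\otimes$ for the Kronecker product. The smallest positive eigenvalue of $W$ is
$\lambda_{\min}^+(W)$, and $\chi(W)=\lambda_{\max}(W)/\lambda_{\min}^+(W)$. A prox-function
$d$ has Bregman divergence $B(a,b)=d(a)-d(b)-\ip{\nabla d(b),a-b}$.

\section{Problem statement}\label{sec:problem}

The problem has shared variables $x,y$ and private variables $p_i,q_i$:
\begin{equation}\label{eq:problem}
\min_{x\in\bar\sX,\ \bp\in\sP}\ \max_{y\in\bar\sY,\ \bq\in\sQ}\
f(x,\bp,y,\bq)=\frac1m\sum_{i=1}^mf_i(x,p_i,y,q_i),
\end{equation}
where $\sP=\prod_i\sP_i$ and $\sQ=\prod_i\sQ_i$.

\begin{assumption}\label{as:convex}
The sets $\bar\sX\subset\R^{d_x}$, $\bar\sY\subset\R^{d_y}$, $\sP_i$, $\sQ_i$ are nonempty,
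convex and compact. Each $f_i$ is differentiable, convex in $(x,p_i)$ and concave in
$(y,q_i)$.
\end{assumption}

\subsection{Network and communication matrices}

The function $f_i$ is known only to node $i$ of a connected undirected graph with $m\ge2$
nodes. Communication is multiplication by two $m\times m$ matrices $W_x$ and $W_y$.

\begin{assumption}\label{as:matrix}
Both matrices are symmetric and positive semidefinite, with kernel spanned by $\one$. Their
off-diagonal entries vanish outside the edges of the graph.
\end{assumption}

\subsection{Distributed reformulation}

Give each node its own copies $x_i,y_i$ of the shared variables. Put $\sX=\bar\sX^m$,
$\sY=\bar\sY^m$, $\Wx=W_x\otimes I_{d_x}$, $\Wy=W_y\otimes I_{d_y}$ and
$F(\bx,\bp,\by,\bq)=\sum_if_i(x_i,p_i,y_i,q_i)$. The copies agree exactly on the set
\[
\sC=\{(\bx,\bp,\by,\bq)\in\sX\times\sP\times\sY\times\sQ:\ \Wx\bx=0,\ \Wy\by=0\}.
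\]
For a point of $\sC$, the duality gap of \eqref{eq:problem}, multiplied by $m$, is
\[
\Gap(\bx',\bp',\by',\bq')=\max_{(\bx,\bp,\by,\bq)\in\sC}
\big[F(\bx',\bp',\by,\bq)-F(\bx,\bp,\by',\bq')\big].
\]
It is nonnegative, because the point itself is a candidate in the maximum.

\begin{assumption}\label{as:grad}
For some $M_x,M_y>0$ and all $i$, the bounds $\|\nabla_xf_i\|_2\le M_x$ and
$\|\nabla_yf_i\|_2\le M_y$ hold on $\bar\sX\times\sP_i\times\bar\sY\times\sQ_i$.
\end{assumption}

As in \cite{rogozin}, let
\[
R_\sZ=\frac{\sqrt{2m}\,M_x}{\lambda_{\min}^+(W_x)},\qquad
R_\sS=\frac{\sqrt{2m}\,M_y}{\lambda_{\min}^+(W_y)} .
\]
There these numbers bound optimal multipliers. We only need them to measure the cost of
averaging.

\begin{lemma}\label{lem:avg}
Let $(\bx,\bp,\by,\bq)\in\sX\times\sP\times\sY\times\sQ$. Then
$(\overline\bx,\bp,\overline\by,\bq)\in\sC$. Replacing $\bx$ by $\overline\bx$ changes $F$
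by at most $R_\sZ\|\Wx\bx\|_2/\sqrt2$, and replacing $\by$ by $\overline\by$ changes $F$ by
at most $R_\sS\|\Wy\by\|_2/\sqrt2$.
\end{lemma}

\begin{proof}
The first claim holds because $\bar\sX$ and $\bar\sY$ are convex. By
Assumption \ref{as:grad}, $F$ is $\sqrt mM_x$-Lipschitz in $\bx$ for the Euclidean norm.
Since $\overline\bx$ is the orthogonal projection of $\bx$ onto $\ker\Wx$, we have
$\|\bx-\overline\bx\|_2\le\|\Wx\bx\|_2/\lambda_{\min}^+(W_x)$. The same applies to $\by$.
\end{proof}

\section{Distributed algorithm and its convergence}\label{sec:alg}

\subsection{Algorithm}

Introduce multipliers $\bz\in\sZ=\R^{md_x}$ and $\bs\in\sS=\R^{md_y}$, and write
\[
\zeta=(\bx,\bp,\bs,\by,\bq,\bz)\in\sA=\sX\times\sP\times\sS\times\sY\times\sQ\times\sZ .
\]
The descent-ascent field of $F+\ip{\bz,\Wx\bx}+\ip{\bs,\Wy\by}$ is
$g(\zeta)=G(\zeta)+K\zeta$, where
\begin{align*}
G(\zeta)&=(\nabla_\bx F,\ \nabla_\bp F,\ 0,\ -\nabla_\by F,\ -\nabla_\bq F,\ 0),\\
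K\zeta&=(\Wx\bz,\ 0,\ \Wy\by,\ -\Wy\bs,\ 0,\ -\Wx\bx).
\end{align*}
The matrix $K$ is skew-symmetric.

Let $\bt\in\sT=\prod_i\sT_i$ denote any of the six blocks. Each $\sT_i$ has a norm and a
continuous prox-function $d_{\sT_i}$ that is $1$-strongly convex for this norm. For the
multipliers these are $\|\cdot\|_2$ and $\frac12\|\cdot\|_2^2$; for the other blocks they are
arbitrary. As usual, $d_{\sT_i}$ is understood to be differentiable at the iterates, so that
the step
\[
\Mirr(h;t_i;\sT_i)=\argmin_{t\in\sT_i}\big[\ip{h,t}+B_{\sT_i}(t,t_i)\big]
\]
is defined. Squared norms, prox-functions and divergences are summed over the nodes to give
$\|\cdot\|_\sT^2$, $d_\sT$ and $B_\sT$. For the four compact blocks put
$R_\sT^2=\max_\sT d_\sT-\min_\sT d_\sT$. (A block that is a single point is omitted, together
with its multiplier.) The whole space is equipped with
\[
\|\zeta\|^2=\sum_\sT\frac{\|\bt\|_\sT^2}{R_\sT^2},\qquad
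d(\zeta)=\sum_\sT\frac{d_\sT(\bt)}{R_\sT^2},\qquad
B(\zeta,\zeta')=\sum_\sT\frac{B_\sT(\bt,\bt')}{R_\sT^2}\ge\frac12\|\zeta-\zeta'\|^2 .
\]

The method is Mirror-Prox for $g$ and $B$:
\begin{equation}\label{eq:mp}
\zeta^{k+\frac12}=\argmin_{\zeta\in\sA}\big[\alpha\ip{g(\zeta^k),\zeta}+B(\zeta,\zeta^k)\big],
\quad
\zeta^{k+1}=\argmin_{\zeta\in\sA}\big[\alpha\ip{g(\zeta^{k+\frac12}),\zeta}+B(\zeta,\zeta^k)\big].
\end{equation}
Both problems separate over nodes and blocks, which gives Algorithm \ref{alg}. By
Assumption \ref{as:matrix}, node $i$ obtains its components $g_{t_i}$ of $g$ from one local
gradient and one exchange with its neighbors.

\begin{algorithm}[ht]
\caption{Decentralized Mirror-Prox \cite{rogozin}}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Stepsize $\alpha$; starting point $\zeta^0=\argmin_\sA d$, so that $\bz^0=0$ and
$\bs^0=0$.
\FOR{$k=0,\dots,N-1$}
\STATE For all nodes and blocks,
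$t_i^{k+\frac12}=\Mirr\big(\alpha R_\sT^2\,g_{t_i}(\zeta^k);\,t_i^k;\,\sT_i\big)$.
\STATE For all nodes and blocks,
$t_i^{k+1}=\Mirr\big(\alpha R_\sT^2\,g_{t_i}(\zeta^{k+\frac12});\,t_i^k;\,\sT_i\big)$.
\ENDFOR
\ENSURE $\hat\bt^N=\frac1N\sum_{k=0}^{N-1}\bt^{k+\frac12}$ for each block.
\end{algorithmic}
\end{algorithm}

\begin{remark}\label{rem:weights}
Iteration \eqref{eq:mp}, with this weighted divergence, is the one analyzed in
\cite{rogozin} (their Algorithm 2). Their node-wise listing, which they identify with it,
does not display the factors $R_\sT^2$ or the updates of $\bp$ and $\bq$.
Appendix \ref{app:weights} shows that the theorem has to be read with these factors.
\end{remark}

\subsection{Smoothness assumptions}

Call $(\bx,\bp)$ group $1$ and $(\by,\bq)$ group $2$. Their squared norms are
$\|\bx\|_\sX^2+\|\bp\|_\sP^2$ and $\|\by\|_\sY^2+\|\bq\|_\sQ^2$.

\begin{assumption}\label{as:smooth}
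For $j,l\in\{1,2\}$, the gradient of $F$ in group $j$, measured in the dual norm, is
$L_{jl}$-Lipschitz as a function of group $l$.
\end{assumption}

Let $\|\Wx\|=\max\{\ip{\bz,\Wx\bx}:\|\bz\|_2\le1,\ \|\bx\|_\sX\le1\}$. By symmetry of $\Wx$,
this is the common value of the operator norms $\|\Wx\|_{\bx\to2}$ and
$\|\Wx\|_{2\to(\bx,*)}$ used in \cite{rogozin}. Define $\|\Wy\|$ likewise, and put
\[
D_1^2=R_\sX^2+R_\sP^2,\qquad D_2^2=R_\sY^2+R_\sQ^2,\qquad
\omega=R_\sX R_\sZ\|\Wx\|+R_\sY R_\sS\|\Wy\| .
\]
In this notation the constant of \cite{rogozin} is
\[
L_\zeta=2\max\big\{L_{11}D_1^2,\ L_{22}D_2^2,\
\sqrt2(L_{12}D_1D_2+\omega),\ \sqrt2(L_{21}D_1D_2+\omega)\big\}.
\]

\begin{lemma}\label{lem:lip}
For all $\zeta,\zeta'\in\sA$ and every vector $h$,
$\ \ip{g(\zeta)-g(\zeta'),h}\le L_\zeta\|\zeta-\zeta'\|\,\|h\|$.
\end{lemma}

\begin{proof}
Let $h_1,h_2$ be the weighted norms of the halves $(\bx,\bp,\bs)$ and $(\by,\bq,\bz)$ of $h$,
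and let $\delta_1,\delta_2$ be those of $\delta=\zeta-\zeta'$. Without weights, a block $\sT$
in half $j$ of $h$ has norm at most $R_\sT h_j$, so group $j$ has norm at most $D_jh_j$. The
same holds for $\delta$. Assumption \ref{as:smooth} and the formula for $K$ therefore give
\[
\ip{G(\zeta)-G(\zeta'),h}\le\sum_{j,l}L_{jl}D_jD_l\,h_j\delta_l,\qquad
\ip{K\delta,h}\le\omega(h_1\delta_2+h_2\delta_1).
\]
In the sum of these bounds each product $h_j\delta_l$ has coefficient at most $L_\zeta/2$,
and $(h_1+h_2)(\delta_1+\delta_2)\le2\|h\|\,\|\delta\|$.
\end{proof}

\subsection{Main result}

\begin{theorem}\label{th:main}
Under Assumptions \ref{as:convex}, \ref{as:matrix}, \ref{as:grad} and \ref{as:smooth}, the
output of Algorithm \ref{alg} with $\alpha=1/L_\zeta$ satisfies, for every $N\ge1$,
\[
\Gap\big(\overline{\hat\bx^N},\hat\bp^N,\overline{\hat\by^N},\hat\bq^N\big)
\le\frac{9L_\zeta}{2N},\qquad
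\|\Wx\hat\bx^N\|_2\le\frac{4L_\zeta}{NR_\sZ},\qquad
\|\Wy\hat\by^N\|_2\le\frac{4L_\zeta}{NR_\sS}.
\]
\end{theorem}

This is \cite[Theorem 3.5]{rogozin} with $9/2$ in place of $4+17\sqrt2$ and $4$ in place of
$17$.

\begin{proof}
\emph{Step 1: the last multipliers are the residuals.} The multiplier steps are Euclidean and
unconstrained, so $\bz^{k+1}=\bz^k+\alpha R_\sZ^2\Wx\bx^{k+\frac12}$ and
$\bs^{k+1}=\bs^k-\alpha R_\sS^2\Wy\by^{k+\frac12}$. Hence
$\bz^N=\alpha NR_\sZ^2\Wx\hat\bx^N$ and $\bs^N=-\alpha NR_\sS^2\Wy\hat\by^N$, and
\begin{equation}\label{eq:r}
r:=\Big(\frac{\|\bz^N\|_2^2}{R_\sZ^2}+\frac{\|\bs^N\|_2^2}{R_\sS^2}\Big)^{1/2}
=\alpha N\Big(R_\sZ^2\|\Wx\hat\bx^N\|_2^2+R_\sS^2\|\Wy\hat\by^N\|_2^2\Big)^{1/2}.
\end{equation}

\emph{Step 2: the Mirror-Prox inequality.} If $b$ minimizes $\ip{h,\cdot}+B(\cdot,a)$ over
$\sA$, the first-order optimality condition says that, for all $\zeta\in\sA$,
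\[
\ip{h,b-\zeta}\le\ip{\nabla d(b)-\nabla d(a),\zeta-b}=B(\zeta,a)-B(\zeta,b)-B(b,a).
\]
Write $a=\zeta^k$, $w=\zeta^{k+\frac12}$, $b=\zeta^{k+1}$. The two steps in \eqref{eq:mp} and
Lemma \ref{lem:lip} give
\begin{align*}
\alpha\ip{g(a),w-b}&\le B(b,a)-B(b,w)-B(w,a),\\
\alpha\ip{g(w),b-\zeta}&\le B(\zeta,a)-B(\zeta,b)-B(b,a),\\
\alpha\ip{g(w)-g(a),w-b}&\le\|w-a\|\,\|w-b\|\le B(w,a)+B(b,w).
\end{align*}
Their sum is
\begin{equation}\label{eq:step}
\alpha\ip{g(w),w-\zeta}\le B(\zeta,\zeta^k)-B(\zeta,\zeta^{k+1}).
\end{equation}

\emph{Step 3: comparison with zero multipliers.} Take $\zeta=(\bx,\bp,0,\by,\bq,0)$ with
$(\bx,\bp,\by,\bq)\in\sC$. Then $K\zeta=0$, so
$\ip{Kw,w-\zeta}=\ip{K(w-\zeta),w-\zeta}=0$. By convexity and concavity of $F$,
\[
\ip{g(w),w-\zeta}=\ip{G(w),w-\zeta}\ge
F(\bx^{k+\frac12},\bp^{k+\frac12},\by,\bq)-F(\bx,\bp,\by^{k+\frac12},\bq^{k+\frac12}).
\]
Summing \eqref{eq:step} over $k$ and applying Jensen's inequality, we get
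\begin{equation}\label{eq:sum}
\alpha N\big[F(\hat\bx^N,\hat\bp^N,\by,\bq)-F(\bx,\bp,\hat\by^N,\hat\bq^N)\big]
\le B(\zeta,\zeta^0)-B(\zeta,\zeta^N)\le4-\tfrac12r^2 .
\end{equation}
To check the last inequality, note that $\bt^0$ minimizes $d_\sT$, so
$B_\sT(\bt,\bt^0)\le d_\sT(\bt)-d_\sT(\bt^0)\le R_\sT^2$ for each of the four compact blocks.
The two multiplier blocks contribute $0$ to $B(\zeta,\zeta^0)$ and $r^2/2$ to
$B(\zeta,\zeta^N)$.

\emph{Step 4: averaging over the nodes.} Replace $\hat\bx^N,\hat\by^N$ in \eqref{eq:sum} by
$\overline{\hat\bx^N},\overline{\hat\by^N}$. By Lemma \ref{lem:avg} and \eqref{eq:r}, the
left-hand side grows by at most
\[
\frac{\alpha N}{\sqrt2}\big(R_\sZ\|\Wx\hat\bx^N\|_2+R_\sS\|\Wy\hat\by^N\|_2\big)\le r .
\]
The averaged point lies in $\sC$, so its gap is nonnegative. Maximizing over $\sC$ yields
\[
0\le\alpha N\,\Gap\big(\overline{\hat\bx^N},\hat\bp^N,\overline{\hat\by^N},\hat\bq^N\big)
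\le4+r-\tfrac12r^2=\tfrac92-\tfrac12(r-1)^2 .
\]
Thus $\alpha N\Gap\le9/2$ and $r\le4$. In view of \eqref{eq:r}, this proves all three bounds.
\end{proof}

\subsection{Discussion of the Euclidean case}

The dependence on the network is obtained by evaluating $L_\zeta$.

\begin{corollary}\label{cor:euclid}
In Theorem \ref{th:main}, let all norms be Euclidean, $L_{jl}\le L$, $M_x=M_y=M$,
$\chi=\max\{\chi(W_x),\chi(W_y)\}$, and $R_\sT^2\le mR^2$ for the four compact blocks. Then
the duality gap of \eqref{eq:problem} at the averaged output is at most $36(LR^2+MR\chi)/N$,
and
\[
\frac1{\sqrt m}\big\|\hat\bt^N-\overline{\hat\bt^N}\big\|_2\le\frac{23(LR^2+MR\chi)}{MN}
\qquad\text{for }\bt\in\{\bx,\by\}.
\]
\end{corollary}

\begin{proof}
Here $D_j^2\le2mR^2$ and $\omega\le2\sqrt2\,mMR\chi$, so $L_\zeta\le8m(LR^2+MR\chi)$. The gap
of \eqref{eq:problem} is $\Gap/m$. Moreover,
$\|\hat\bx^N-\overline{\hat\bx^N}\|_2\le\|\Wx\hat\bx^N\|_2/\lambda_{\min}^+(W_x)
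\le4L_\zeta/(N\sqrt{2m}\,M)$, and similarly for $\by$.
\end{proof}

\begin{remark}\label{rem:cheb}
Chebyshev acceleration \cite{scaman} replaces $W$ by a polynomial in $W$ of degree
$O(\sqrt\chi)$ that is positive semidefinite, has the same kernel and has condition number
$O(1)$. Our proof does not use the sparsity of $W$, so it applies to this matrix too. When
$M=O(LR)$, accuracy $\eps$ then takes $O(LR^2/\eps)$ gradients per node and
$O(\sqrt\chi LR^2/\eps)$ communication rounds, as in \cite{rogozin}.
\end{remark}

\section{Lower bounds for distributed problems}\label{sec:lower}

Consider \eqref{eq:problem} without private variables, where $\bar\sX=\bar\sY\subset\R^n$ is
the Euclidean ball of radius $\sqrt2R$ about the origin. Then $R_\sX^2=R_\sY^2=mR^2$ in the
Euclidean setup.

\begin{assumption}\label{as:model}
Every node stores vectors of $\R^n$, initially only $0$, and may form their linear
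combinations for free. In time $t$ it can evaluate the partial gradients of its function at a
pair of stored vectors. In time $\tau$ it can copy vectors from its neighbors. Operations may
run in parallel. The output $(\hat x,\hat y)$ consists of linear combinations of vectors
stored anywhere in the network.
\end{assumption}

Projection onto the ball only rescales a vector, so this model includes the procedures of
\cite[Assumption 4.1]{rogozin}.

\begin{theorem}\label{th:lower}
Let $\chi\ge1$ and $L,R,\eps>0$ with $LR^2\ge32\eps$. There are a graph with a matrix $W$ as
in Assumption \ref{as:matrix} and $\chi(W)=\chi$, a dimension $n$, and convex-concave
functions $f_i$ with $L$-Lipschitz gradients and $M_x=M_y=3LR$, such that any method obeying
Assumption \ref{as:model} needs time
\[
T\ge\frac{LR^2}{32\eps}\,(t+\sqrt\chi\,\tau)
\]
to output a point whose duality gap in \eqref{eq:problem} is at most $\eps$.
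\end{theorem}

This gives \cite[Theorem 4.2]{rogozin}, whose full version also assumes $LR^2\ge32\eps$, and
shows that the complexities in Remark \ref{rem:cheb} are optimal. The proof is in
Appendix \ref{app:lower}, and we claim no novelty for its ingredients. The graph and the
odd-even splitting follow Scaman et al.\ \cite{scaman}, as in \cite{rogozin}. Instead of the
regularized instance of \cite{rogozin}, whose solution must be approximated, we use a
bilinear chain in the style of \cite{ouyang}. This chain and its gap estimate appear in
\cite[Lemma H.1]{novoselov} and \cite[Lemma A.1]{dvinskikh}.

\section{Conclusion}

The unbounded multipliers of decentralized Mirror-Prox need no separate theory. Their final
value records the disagreement between the nodes, and the telescoping sum penalizes it
quadratically, whereas removing it has only a linear cost. The last fact relies on the nodes
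sharing the sets $\bar\sX$ and $\bar\sY$, which keeps the average feasible. For general
affine constraints, as in \cite{zhang}, an error bound would have to replace
Lemma \ref{lem:avg}.

\appendix

\section{Supplementary for Remark \ref{rem:weights}}\label{app:weights}

Take $m=2$, let $W_x=W_y$ be the Laplacian of one edge, and let $f_i(x,p_i,y,q_i)=x$. Let all
the compact sets be $[-D,D]$ with the Euclidean setup, and take $M_x=M_y=1$ and $L_{jl}=0$.
Then $R_\sX=R_\sY=D$, $R_\sZ=R_\sS=1$ and $L_\zeta=8\sqrt2D$.

Suppose that the factors $R_\sT^2$ are deleted from Algorithm \ref{alg}. The two nodes stay
identical and the multipliers stay zero, so $|\hat x_i^N|\le N/L_\zeta$. For fixed $N$ and
$D\to\infty$ we get $\Gap/L_\zeta=2(\hat x_1^N+D)/L_\zeta\to1/(4\sqrt2)$. Hence no bound
$CL_\zeta/N$ with an absolute constant $C$ holds for the unweighted steps.

\section{Proof of the lower bound from Theorem \ref{th:lower}}\label{app:lower}

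\emph{The graph.} Put $m=\max\{3,\lfloor\sqrt\chi\rfloor\}$ and $\ell=\lceil m/3\rceil$. Let
$V_1$ and $V_2$ consist of the first and the last $\ell$ nodes, and let $\rho$ be the graph
distance between these sets.

If $\chi\ge3$, use the path. Its Laplacian has eigenvalues $2-2\cos(\pi j/m)$, $0\le j<m$, and
condition number $\cot^2\frac{\pi}{2m}$. This equals $3$ for $m=3$ and is always at most
$m^2$, so it is at most $\chi$. As the weight of one edge decreases from $1$ to $0$, the
condition number varies continuously and tends to infinity, so it equals $\chi$ for some
positive weight. Also $\rho=m-2\ell+1\ge(m-1)/3\ge(m+1)/6\ge\sqrt\chi/6$.

If $\chi<3$, use the triangle with edge weights $1$, $1$ and $(3/\chi-1)/2$. The positive
eigenvalues of its Laplacian are $3$ and $3/\chi$, and $\rho=1\ge\sqrt\chi/6$.

\medskip\noindent\emph{The functions.} Put $n=\lfloor LR^2/(4\eps)\rfloor$, $c=R\sqrt{2/n}$
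and
\[
\phi_j(x,y)=[x]_j\big([y]_j-[y]_{j-1}\big),\quad j=1,\dots,n,\qquad\text{where }[y]_0:=c .
\]
Let $f_i=\frac L2\sum_{j\text{ odd}}\phi_j$ on $V_1$, $f_i=\frac L2\sum_{j\text{ even}}\phi_j$
on $V_2$, and $f_i=0$ elsewhere. Each $f_i$ has the form $\ip{x,A_iy-b_i}$ with
$\|A_i\|_2\le L$ and $\|b_i\|_2\le LR$, which gives the stated smoothness and gradient bounds.

The average is $f=\frac{\ell L}{2m}\sum_j\phi_j$, and $c\one$ lies in the ball. If
$[\hat y]_n=0$, then by telescoping the gap at $(\hat x,\hat y)$ is at least
\[
f(\hat x,c\one)-f(c\one,\hat y)=\frac{\ell L}{2m}\,c^2\ge\frac{LR^2}{3n}>\eps .
\]
So some node must produce a vector whose last coordinate is nonzero.

\medskip\noindent\emph{The time.} Let the level of a vector be the index of its last nonzero
coordinate, with level $0$ for the zero vector. If $x$ and $y$ have level at most $j$, the
partial gradients of $\phi_l$ have level at most $l$ and vanish for $l\ge j+2$. Thus the only
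operation that can exceed the largest level $j$ of its inputs is a gradient evaluation at a
node holding $\phi_{j+1}$, and it reaches at most level $j+1$.

Trace a vector of level $n$ back to the initial zero, always passing to an input of largest
level. Read forward, this sequence of dependent operations first reaches the levels
$1,\dots,n$ in this order, by gradient evaluations that alternate between $V_1$ and $V_2$.
Between two successive ones it crosses at least $\rho$ edges. Since
$n-1\ge LR^2/(4\eps)-2\ge3LR^2/(16\eps)$,
\[
T\ge(n-1)(t+\rho\tau)\ge\frac{3LR^2}{16\eps}\cdot\frac{t+\sqrt\chi\,\tau}{6}
=\frac{LR^2}{32\eps}\,(t+\sqrt\chi\,\tau).
\]
This proves Theorem \ref{th:lower}. \qed

\end{document}
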